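# An almost everywhere convergent iterative method for arbitrary nonexpansive mappings in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive mapping with a fixed point on a real space $L^2(\mu)$. Let $A$ be a bounded self-adjoint strongly positive operator with coefficient $\bar\gamma$, let $f$ be a contraction with coefficient $\alpha$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. The method of Marino and Xu converges in norm to the solution $\tilde x$ of a variational inequality over $\operatorname{Fix}(T)$. We add to it an explicit memory term of size $O(\varepsilon)$, use suitable steps of order $1/n$, and delay the evaluations of $f$ if $f$ has no potential. The iterates then converge almost everywhere and in norm, with an $L^2$ majorant, to a fixed point within $O(\varepsilon)$ of $\tilde x$. None of $T$, $A$, $f$ is assumed to preserve order.

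On $L^2(0,1)$ the error cannot be removed: whatever $A$, $f$ and $\gamma$ are, no deterministic method based on evaluations of $T$ converges almost everywhere to $\tilde x$ for all $T$. If $f$ has a potential, the maximal function of our iterates has norm $O(\log(1/\varepsilon))$. For the minimum-norm problem on $L^2(0,1)$, this order is optimal among deterministic methods.

*Keywords:* Nonexpansive mapping; Iterative method; Almost everywhere convergence; Maximal inequality; Viscosity approximation; Hysteresis

## 1. Introduction

A small perturbation can steer a fixed point iteration toward a preferred fixed point. Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, with $\operatorname{Fix}(T)\ne\emptyset$. Let $A$ be a bounded self-adjoint operator, let $f:H\to H$, and let $\gamma>0$ and $0\le\alpha<1$. Suppose that, for all $x,y\in H$,

$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2,\qquad \|f(x)-f(y)\|\le\alpha\|x-y\|,\qquad \tau:=\bar\gamma-\gamma\alpha>0. \tag{1}$$

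Extending the methods of [6,16,20,21,22], Marino and Xu [13] showed that, for suitable $\{\alpha_n\}$, the sequence

$$z_{n+1}=(I-\alpha_nA)Tz_n+\alpha_n\gamma f(z_n) \tag{2}$$

converges in norm to the unique $\tilde x\in\operatorname{Fix}(T)$ with

$$\langle (A-\gamma f)\tilde x,z-\tilde x\rangle\ge0,\qquad z\in\operatorname{Fix}(T). \tag{3}$$

We say that $f$ *has a potential* if $\gamma f=\nabla h$ for some function $h$. Then $\tilde x$ minimizes $\Theta(x)=\frac12\langle Ax,x\rangle-h(x)$ over $\operatorname{Fix}(T)$. Quadratic minimization is the case of constant $f$.

When $H=L^2(\mu)$, one also wants to know whether the values of the iterates converge. Norm convergence provides an almost everywhere convergent subsequence, but no way of finding it.

This question has a long history in ergodic theory. If $T$ is linear, $A=I$, $\gamma f\equiv z_0$ and $\alpha_n=1/(n+2)$, then (2) produces the Cesàro means of $\{T^nz_0\}$. They converge almost everywhere when $T$ preserves order (Akcoglu [2]), and may diverge otherwise (Burkholder [3]). For nonlinear mappings, Krengel [11] showed that Cesàro means may diverge even if $T$ preserves order and is nonexpansive in every $L^p$. Wittmann [19] obtained pointwise results for recursively defined averages of order-preserving mappings under $L^1$ and $L^\infty$ hypotheses; see also [8,14]. These positive results all tie $T$ to the pointwise structure of the space. We know of no earlier method that converges almost everywhere for every nonexpansive mapping of $L^2$ with a fixed point.

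We construct such a method here. Its basic form is

$$x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\bigl(\gamma f(x_n)+s_n\bigr). \tag{4}$$

The term $s_n$ has norm at most $\tau\varepsilon/2$, for a prescribed $\varepsilon>0$. It is computed from the past increments by taking positive and negative parts and rescaling. Each step evaluates $T$ once. The number of stored vectors tends to infinity, but may do so as slowly as we like. With the steps (9) below, we prove the following.

* If $f$ has a potential, then (4) converges almost everywhere and in norm to a fixed point within $\varepsilon/2$ of $\tilde x$. Moreover, $\|x_n-Tx_n\|=O(1/n)$, and $\|\sup_n|x_n|\|=O(\log(1/\varepsilon))$ as $\varepsilon\to0$ (Theorem 3.2).
* For an arbitrary contraction $f$, both kinds of convergence and the rate $O(1/n)$ hold if the argument of $f$ is updated only after the iterate has moved by more than $2\varepsilon$. The limit is within $O(\varepsilon)$ of $\tilde x$ (Theorem 3.3).
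* On $L^2(0,1)$, every deterministic method that always converges in measure to $\tilde x$ itself is almost everywhere unbounded for some $T$. This holds for every $A,f,\gamma$ satisfying (1). For $A=I$ and $f=0$, the logarithm above cannot be improved by any deterministic method (Theorem 3.7).

The memory term is a sum of stop operators from the theory of hysteresis [10], discretized as in Moreau's catching-up algorithm [15]. Its use was suggested by pathwise proofs of Doob's inequalities [1] and by the conversion of martingale inequalities into online algorithms [5]. Our steps and residual estimate follow Sabach and Shtern [18], and the weighted summation in Proposition 3.1 is akin to Lieder's [12]. The lower bounds combine the Hilbert kernel behind Menshov's divergent orthogonal series (see [9]), a discrete sewing argument as in [4], and a resisting oracle in the manner of [17].

## 2. Preliminaries

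We assume (1) throughout and write $F=A-\gamma f$. This mapping is Lipschitz with constant $L=\|A\|+\gamma\alpha$. The first four lemmas are known. The fifth is needed only for the lower bounds.

**Lemma 2.1** (cf. [21]). *Let $a_n,b_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, where $\beta_n\in[0,1]$ and $\sum\beta_n=\infty$. Then $\limsup a_n\le\limsup b_n$.*

**Lemma 2.2** [13].

(i) *$\|I-tA\|\le1-t\bar\gamma$ for $0<t\le\|A\|^{-1}$.*

(ii) *$\langle Fx-Fy,x-y\rangle\ge\tau\|x-y\|^2$ for $x,y\in H$.*

(iii) *Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$. Then (2) converges in norm to $\tilde x$.*

In particular, if $f$ has a potential, then

$$\Theta(y)\ge\Theta(x)+\langle Fx,y-x\rangle+\tfrac\tau2\|y-x\|^2. \tag{5}$$

For a bounded closed convex set $Z$ containing $0$, let $P_Z$ be the metric projection onto $Z$, and let $\sigma_Z(e)=\sup_{s\in Z}\langle e,s\rangle\ge0$. The next lemma is the energy inequality for the stop operator.

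**Lemma 2.3.** *Let $s\in Z$, $d\in H$, $s'=P_Z(s+d)$ and $e=s+d-s'$. Then $\|s'-s\|\le\|d\|$ and*

$$\langle s',d\rangle\ge\tfrac12\|s'\|^2-\tfrac12\|s\|^2+\sigma_Z(e).$$

**Proof.** The first assertion holds because $P_Z$ is nonexpansive and fixes $s$. The characterization of $P_Z$ gives $\langle e,s'\rangle=\sigma_Z(e)$. Hence $\langle s',d\rangle=\langle s',s'-s\rangle+\sigma_Z(e)$, and the second assertion follows. □

**Lemma 2.4** (Rademacher–Menshov; see [9]). *Let $y_0,\dots,y_K\in L^2(\mu)$ with $K\ge1$. Suppose that $\sum_i\|y_{k_{i+1}}-y_{k_i}\|^2\le V^2$ for every increasing sequence of indices. Then*

$$\Bigl\|\max_k|y_k-y_0|\Bigr\|\le(2+\log_2K)V.$$

**Proof.** Repeat $y_K$ until the last index is $2^p$, where $p=\lceil\log_2K\rceil$. Binary expansion of $k$ gives

$$|y_k-y_0|\le\sum_{i=0}^p\Bigl(\sum_l|y_{(l+1)2^i}-y_{l2^i}|^2\Bigr)^{1/2}.$$

Each of the $p+1$ terms has norm at most $V$. □

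Call $y_0,\dots,y_N$ an *$F$-chain* if $\langle Fy_k,y_l-y_k\rangle>0$ whenever $k<l$.

**Lemma 2.5.** *Let $H=L^2(0,1)$.*

(i) *Given an open ball $U$ and $M,\delta>0$, there is an $F$-chain $y_0,\dots,y_N$ in $U$ such that $\max_{k<N}y_k\ge M$ outside a set of measure at most $\delta$.*

(ii) *If $F=I$, then for every $N\ge1$ the open unit ball contains an $F$-chain $y_0,\dots,y_N$ with $\|\max_{k<N}|y_k|\|\ge\frac1{8\pi}\log N-1$.*

**Proof.** For $t\in[0,1]$ put $\psi_t(\omega)=\pi^{-1}\log(\omega/|\omega-t|)$. This is the restriction to $(0,1)$ of the Hilbert transform of $1_{[0,t]}$, and that transform is an isometry of $L^2(\mathbb R)$. Also, each $\omega$ is within $1/N$ of some $k/N$ with $0\le k<N$. Thus

$$\psi_0=0,\qquad\|\psi_t-\psi_{t'}\|^2\le|t-t'|,\qquad\max_{k<N}\psi_{k/N}(\omega)\ge\pi^{-1}\log(N\omega). \tag{6}$$

(i) Since $F$ is injective, there is $y\in U$ with $\nu:=\|Fy\|>0$. Put $u=Fy/\nu$. Choose a closed ball $D\subset U$ centered at $y$, of radius at most $1$, on which $\langle Fx,u\rangle\ge\nu/2$ and $\|Fx\|\le3\nu/2$. Let

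$$N=2^J,\qquad\eta=J^{-2/3},\qquad\theta=128L\eta^2J.$$

Both $\eta$ and $\theta$ tend to zero as $J\to\infty$. Take $J$ so large that $144L\theta\le\nu^2$ and $4\eta+3\theta/\nu$ is less than the radius of $D$. Then the increasing numbers

$$\beta_p=32L\eta^2p+36L\theta^2\nu^{-2}2^{p-J},\qquad0\le p\le J,$$

are at most $\theta/2$.

We define $y_k=y+\eta\psi_{k/N}+\lambda_ku$, where $\lambda_0=0$ and $\lambda_{k+1}$ is determined by $\langle Fy_k,y_{k+1}-y_k\rangle=\theta/N$. This is possible whenever $y_k\in D$. For $k<l$, write $\Xi_{kl}=\langle Fy_k,y_l-y_k\rangle$, $r=(l-k)/N$ and $p=\lceil\log_2(l-k)\rceil$. We claim that

$$|\Xi_{kl}-\theta r|\le\beta_pr, \tag{7}$$

$$|\lambda_l-\lambda_k|\le3\eta\sqrt r+3\theta r/\nu,\qquad\|y_l-y_k\|\le4\eta\sqrt r+3\theta r/\nu. \tag{8}$$

We use induction on $l$ and, for fixed $l$, downward induction on $k$. The earlier cases of (8) show that $y_0,\dots,y_{l-1}\in D$, so $y_l$ is defined. For each pair $k,l$, (7) implies (8), because

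$$(\lambda_l-\lambda_k)\langle Fy_k,u\rangle=\Xi_{kl}-\eta\langle Fy_k,\psi_{l/N}-\psi_{k/N}\rangle.$$

For $k=l-1$, (7) holds by definition. Otherwise choose $i$ with $k<i<l$ such that $i-k$ and $l-i$ are both at most $2^{p-1}$. By (8) for these two shorter intervals,

$$|\Xi_{kl}-\Xi_{ki}-\Xi_{il}|=|\langle Fy_k-Fy_i,y_l-y_i\rangle|\le L\bigl(32\eta^2r+18\theta^2\nu^{-2}r^2\bigr)\le(\beta_p-\beta_{p-1})r.$$

Adding (7) for the two shorter intervals completes the induction.

By (7), $\Xi_{kl}\ge\theta r/2>0$, so we have an $F$-chain in $D$. Since $|\lambda_k|\le1$, (6) gives

$$\max_{k<N}y_k(\omega)\ge y(\omega)-|u(\omega)|+\pi^{-1}J^{-2/3}\log(2^J\omega).$$

The right side tends to infinity almost everywhere as $J\to\infty$. This proves (i).

(ii) Let $u$ be a unit vector orthogonal to $\psi_{k/N}$ for $0\le k\le N$. Put $y_k=\frac18\psi_{k/N}+\lambda_ku$, where $\lambda_k>0$ is chosen so that $\|y_k\|^2=\frac14(1+k/N)$. Then $15/64\le\lambda_k^2\le1/2$. For $r=(l-k)/N>0$, (6) gives $|\lambda_l^2-\lambda_k^2|\le r/4+\sqrt r/32$, so $|\lambda_l-\lambda_k|\le\sqrt r/3$. Therefore

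$$2\langle y_k,y_l-y_k\rangle=\tfrac r4-\|y_l-y_k\|^2\ge r\bigl(\tfrac14-\tfrac1{64}-\tfrac19\bigr)>0.$$

Finally, by (6),

$$\frac{\log N}{8\pi}\le\max_{k<N}|y_k(\omega)|+\frac{|\log\omega|}{8\pi}+\frac{|u(\omega)|}{\sqrt2}.$$

Take norms, using $\|\log\omega\|=\sqrt2$. □

**Notation.** Inequalities between functions hold almost everywhere, and $v^\pm=\max\{\pm v,0\}$. The symbol $\|\cdot\|$ always denotes the norm of $H$.

## 3. A general iterative method with memory

Fix $\varepsilon>0$ and take

$$\alpha_n=\frac4{\tau t_n},\qquad t_n=n+c,\qquad c>\frac4\tau\max\{1,\|A\|\}. \tag{9}$$

Then $c>4$ and $\alpha_n<\min\{1,\|A\|^{-1}\}$, and Lemma 2.2(iii) applies.

Let $Z_1,Z_2,\dots$ be closed convex sets that contain $0$ and lie in the closed ball of radius $\varepsilon$ about $0$. Choose starting times $n_j\ge0$ with $n_1=n_2=0$ and $n_j\to\infty$. Let $x_0\in H$ and $s_0^j\in Z_j$, with $s_0^j=0$ whenever $n_j>0$; one may simply take all $s_0^j=0$. The memory term in (4) is defined by

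$$s_n=\frac\tau2\sum_{j\ge1}2^{-j}s_n^j,\qquad s_{n+1}^j=\begin{cases}0,&n<n_j,\\ P_{Z_j}(s_n^j+x_{n+1}-x_n),&n\ge n_j.\end{cases} \tag{10}$$

For each $n$, the sum has finitely many nonzero terms. Put

$$d_n=x_{n+1}-x_n,\qquad\xi_n^j=x_n-s_n^j,\qquad e_n^j=\xi_{n+1}^j-\xi_n^j.$$

By (10) and Lemma 2.3,

$$\|s_n\|\le\tau\varepsilon/2,\qquad\|s_{n+1}-s_n\|\le\tau\|d_n\|/2. \tag{11}$$

Let $\{z_n\}$ be given by (2) and (9) with $z_0=x_0$, and set

$$R=\|x_0-\tilde x\|+\|F\tilde x\|/\tau+\varepsilon.$$

The letter $C$ denotes constants that depend only on $\bar\gamma$, $\|A\|$, $\gamma\alpha$ and $c$.

We begin with estimates that hold in any Hilbert space. Part (iii) is the one that will give pointwise convergence.

**Proposition 3.1.** *Suppose that $f$ has a potential, and let $\{x_n\}$ be generated by (4), (9) and (10). Then:*

(i) *$\|x_n-\tilde x\|\le R$ and $\|x_n-z_n\|\le\varepsilon/2$.*

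(ii) *$\|d_n\|+\|x_n-Tx_n\|\le CR/t_n$.*

(iii) *We have*
$$\sum_{n\ge0}t_n\|d_n\|^2+\sum_{j\ge1}2^{-j}\sum_{n\ge n_j}\sigma_{Z_j}(e_n^j)\le CR^2.$$

(iv) *$\sum_i\|z_{k_{i+1}}-z_{k_i}\|^2\le CR^2$ for every increasing sequence of indices.*

**Proof.** (i) We have

$$x_{n+1}-\tilde x=(I-\alpha_nA)(Tx_n-\tilde x)+\alpha_n\bigl(\gamma f(x_n)-\gamma f(\tilde x)-F\tilde x+s_n\bigr). \tag{12}$$

By Lemma 2.2(i) and (11),

$$\|x_{n+1}-\tilde x\|\le(1-\tau\alpha_n)\|x_n-\tilde x\|+\tau\alpha_nR.$$

Likewise,

$$\|x_{n+1}-z_{n+1}\|\le(1-\tau\alpha_n)\|x_n-z_n\|+\tau\alpha_n\varepsilon/2.$$

Both bounds follow by induction. On the ball of radius $R$ about $\tilde x$ we have $\|Fx\|\le(L+\tau)R$, so $\Theta$ varies there by at most $CR^2$.

(ii) Put $a=4/\tau$ and $g_n=ATx_n-\gamma f(x_n)-s_n$. Then $\|g_n\|\le CR$ and $x_{n+1}=Tx_n-\alpha_ng_n$. Subtracting two consecutive steps gives

$$\begin{aligned}d_{n+1}-(\alpha_n-\alpha_{n+1})g_n={}&(I-\alpha_{n+1}A)(Tx_{n+1}-Tx_n)\\&+\alpha_{n+1}\bigl(\gamma f(x_{n+1})-\gamma f(x_n)+s_{n+1}-s_n\bigr).\end{aligned}$$

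By (11), the right side has norm at most $(1-\tau\alpha_{n+1}/2)\|d_n\|$. That is,

$$\Bigl\|d_{n+1}-\frac{a\,g_n}{t_n(t_n+1)}\Bigr\|\le\frac{t_n-1}{t_n+1}\|d_n\|. \tag{13}$$

Induction yields $t_n\|d_n\|\le\max\{c\|d_0\|,\,a\sup_k\|g_k\|\}\le CR$. Since $x_n-Tx_n=-d_n-\alpha_ng_n$, (ii) follows.

(iii) Let $E_n=t_n(t_n-1)\|d_n\|^2$. Square (13), discard the term containing $\|g_n\|^2$, and multiply by $t_n(t_n+1)$. Since $2E_n/(t_n+1)\ge t_n\|d_n\|^2$, we obtain

$$E_{n+1}-E_n+t_n\|d_n\|^2\le2a\langle g_n,d_{n+1}\rangle. \tag{14}$$

By (ii) and (11), the vector

$$g_n-(Fx_{n+1}-s_{n+2})=\alpha_nAg_n+\gamma\bigl(f(x_{n+1})-f(x_n)\bigr)+s_{n+2}-s_n$$

has norm at most $CR/t_n$. Hence (5) gives

$$\langle g_n,d_{n+1}\rangle\le\Theta(x_{n+2})-\Theta(x_{n+1})-\langle s_{n+2},d_{n+1}\rangle+CR^2/t_n^2.$$

Insert this into (14) and sum over $n<N$. Both $E_0$ and $|\langle s_1,d_0\rangle|$ are at most $CR^2$, so

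$$\sum_{n<N}t_n\|d_n\|^2+2a\sum_{n\le N}\langle s_{n+1},d_n\rangle\le CR^2. \tag{15}$$

On the other hand, Lemma 2.3 shows that, for each $j$,

$$\sum_{n\le N}\langle s_{n+1}^j,d_n\rangle\ge-\tfrac12\varepsilon^2+\sum_{n_j\le n\le N}\sigma_{Z_j}(e_n^j).$$

Multiply by $\tau2^{-j-1}$, sum over $j$, and substitute into (15). Since $\varepsilon\le R$, letting $N\to\infty$ proves (iii).

(iv) In this part take every $Z_j=\{0\}$. Then $x_n=z_n$, and (ii) and (iii) apply to $d_n=z_{n+1}-z_n$.

The mapping $I-T+\alpha_nF$ is Lipschitz and strongly monotone with coefficient $\tau\alpha_n$, so it has a unique zero $p_n$. Monotonicity of $I-T$ gives $\langle Fp_n,p_n-\tilde x\rangle\le0$, whence $\|p_n-\tilde x\|\le R$. For $m<n$, monotonicity of $I-T$ and $F$ gives

$$0\le\langle\alpha_mFp_m-\alpha_nFp_n,p_n-p_m\rangle\le(\alpha_m-\alpha_n)\langle Fp_m,p_n-p_m\rangle.$$

Therefore, by (5),

$$\tfrac\tau2\|p_n-p_m\|^2\le\Theta(p_n)-\Theta(p_m). \tag{16}$$

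Next, $(I-T+\alpha_nF)z_n=-d_n+\alpha_nA(z_n-Tz_n)$. Strong monotonicity and (ii) imply

$$\|z_n-p_n\|\le C\bigl(t_n\|d_n\|+R/t_n\bigr).$$

Thus $\sum_n\|z_n-p_n\|^2/t_n\le CR^2$ by (iii).

We now separate long and short increments, as in [7]. Let $D_l=\{n:2^l\le n+1<2^{l+1}\}$, and let $m_l$ minimize $\|z_n-p_n\|$ over $D_l$. Put

$$b_l=\|z_{m_l}-p_{m_l}\|+\sum_{n\in D_l}\|d_n\|.$$

The block $D_l$ has $2^l$ elements, and $2^l\le t_n\le c2^{l+1}$ on it. The preceding estimate, (iii) and the Cauchy–Schwarz inequality therefore give $\sum_lb_l^2\le CR^2$.

The pairs $k_i,k_{i+1}$ lying in one block $D_l$ contribute at most $b_l^2$ in total. A pair with $k_i\in D_l$ and $k_{i+1}\in D_{l'}$, where $l<l'$, contributes at most

$$3\bigl(b_l^2+b_{l'}^2+\|p_{m_{l'}}-p_{m_l}\|^2\bigr).$$

Each block occurs in at most two pairs of this second kind. By (16), the last terms are bounded by a telescoping sum, which is at most $CR^2$. □

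Now let $H=L^2(\mu)$, where $\mu$ is any measure, and choose

$$Z_j=\{s\in L^2(\mu):(-1)^js\ge0,\ \|s\|\le\varepsilon/j\}. \tag{17}$$

To compute $P_{Z_j}v$, take $v^+$ for even $j$ or $-v^-$ for odd $j$, and scale it down to norm $\varepsilon/j$ if its norm is larger. The support function is $\sigma_{Z_j}(e)=(\varepsilon/j)\|e^+\|$ for even $j$, and $(\varepsilon/j)\|e^-\|$ for odd $j$.

For odd $j$, the sequence $\xi_n^j$ is thus an upper envelope of $x_n$, and Proposition 3.1(iii) bounds its total downward movement. Even indices give lower envelopes. This leads to the convergence theorem.

**Theorem 3.2.** *Let $T$ be a nonexpansive mapping of $L^2(\mu)$ with a fixed point. Assume (1), and suppose that $f$ has a potential. Let $\{x_n\}$ be generated by (4), (9), (10) and (17). Then there is $x^*\in\operatorname{Fix}(T)$ such that*

$$\lim_{m\to\infty}\Bigl\|\sup_{n\ge m}|x_n-x^*|\Bigr\|=0. \tag{18}$$

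*In particular, $x_n\to x^*$ almost everywhere and in norm. The limit satisfies $\|x^*-\tilde x\|\le\varepsilon/2$ and, for some $s$ with $\|s\|\le\tau\varepsilon/2$,*

$$\langle(A-\gamma f)x^*-s,z-x^*\rangle\ge0,\qquad z\in\operatorname{Fix}(T). \tag{19}$$

*Moreover,*

$$\|x_n-Tx_n\|\le\frac{CR}{n+1},\qquad\Bigl\|\sup_n|x_n-x_0|\Bigr\|\le CR\Bigl(1+\log\frac R\varepsilon\Bigr). \tag{20}$$

**Proof.** Let $j$ be odd. Then $x_n\le\xi_n^j$ and $\|x_n-\xi_n^j\|\le\varepsilon/j$. By Proposition 3.1(iii),

$$\sum_{n\ge n_j}\|(e_n^j)^-\|\le Cj2^jR^2/\varepsilon. \tag{21}$$

For $n\ge n_j$, the sequence $\xi_n^j+\sum_{n_j\le k<n}(e_k^j)^-$ is nondecreasing and bounded in norm, so it converges in $L^2$. By (21), $\xi_n^j$ converges in norm to some $\xi^j$. The same holds for even $j$, with the order reversed.

It follows that $\limsup_{m,n\to\infty}\|x_m-x_n\|\le2\varepsilon/j$ for every $j$. Thus $x_n$ converges in norm to some $x^*$, and $\|\xi^j-x^*\|\le\varepsilon/j$. Proposition 3.1(i) and (ii), together with $z_n\to\tilde x$, show that $x^*\in\operatorname{Fix}(T)$ and $\|x^*-\tilde x\|\le\varepsilon/2$. They also give the first estimate in (20).

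For odd $j$ and $n\ge m\ge n_j$, we have

$$x_n\le\xi_n^j\le\xi^j+\sum_{k\ge m}(e_k^j)^-.$$

Consequently,

$$\Bigl\|\sup_{n\ge m}(x_n-x^*)^+\Bigr\|\le\frac\varepsilon j+\sum_{k\ge m}\|(e_k^j)^-\|.$$

Let $m\to\infty$ and then $j\to\infty$. The even indices give the same conclusion for the negative parts. This proves (18).

Each $s_n^j=x_n-\xi_n^j$ converges in norm, and the series in (10) converges uniformly in $n$. Hence $s_n\to s$ for some $s$ with $\|s\|\le\tau\varepsilon/2$. Let $\{z_n'\}$ be generated by (2) with $f+s/\gamma$ in place of $f$. Then

$$\|x_{n+1}-z_{n+1}'\|\le(1-\tau\alpha_n)\|x_n-z_n'\|+\alpha_n\|s_n-s\|. \tag{22}$$

Lemma 2.1 gives $\|x_n-z_n'\|\to0$, and Lemma 2.2(iii) yields (19).

It remains to prove the maximal inequality. We use $j=1$, for which $n_1=0$. Fix $N$, and partition $\{0,\dots,N\}$ into the intervals $I_1,\dots,I_K$ on which

$$\Bigl\lfloor\varepsilon^{-1}\sum_{k<n}\|(e_k^1)^-\|\Bigr\rfloor$$

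takes its distinct values. By (21) and $\varepsilon\le R$, we have $K\le CR^2/\varepsilon^2$. Let $m_i=\max I_i$ and

$$w_i=(x_{m_i}-z_{m_i})-s_{m_i}^1+\sum_{k\in I_i,\ k<m_i}(e_k^1)^-.$$

Each of the three terms has norm at most $\varepsilon$. For $n\in I_i$ we have $x_n\le\xi_n^1\le z_{m_i}+w_i$. Thus

$$\max_{n\le N}(x_n-x_0)^+\le\max_i|z_{m_i}-z_0|+\Bigl(\sum_i|w_i|^2\Bigr)^{1/2}.$$

By Lemma 2.4 and Proposition 3.1(iv), the right side has norm at most

$$CR(2+\log_2K)+3\varepsilon\sqrt K\le CR\bigl(1+\log(R/\varepsilon)\bigr).$$

Let $N\to\infty$. The index $j=2$ handles the negative parts in the same way. □

The potential was needed to sum (14). For a general contraction we use instead

$$x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\bigl(\gamma f(v_n)+s_n\bigr), \tag{23}$$

where $v_0=x_0$. For $n\ge1$, we put $v_n=x_n$ if $\|x_n-v_{n-1}\|>2\varepsilon$, and $v_n=v_{n-1}$ otherwise.

**Theorem 3.3.** *Let $T$ be a nonexpansive mapping of $L^2(\mu)$ with a fixed point, and assume (1). Let $\{x_n\}$ be generated by (23), (9), (10) and (17). Then (18) holds for some $x^*\in\operatorname{Fix}(T)$, $\sup_n|x_n|\in L^2(\mu)$, and $\|x_n-Tx_n\|=O(1/n)$. The limit satisfies (19) with $\|s\|\le2\bar\gamma\varepsilon$, and $\|x^*-\tilde x\|\le2\bar\gamma\varepsilon/\tau$.*

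**Proof.** Since $v_n\in\{x_0,\dots,x_n\}$, the identity (12) with $f(v_n)$ in place of $f(x_n)$ again gives $\|x_n-\tilde x\|\le R$ by induction. Put $\ell=\limsup\|x_n-\tilde x\|$.

Suppose that $v_n$ changes infinitely often. Then $\limsup\|v_n-\tilde x\|\le\ell$. We have

$$\|x_{n+1}-z_{n+1}\|\le(1-\bar\gamma\alpha_n)\|x_n-z_n\|+\alpha_n\bigl(\gamma\alpha\|v_n-z_n\|+\tau\varepsilon/2\bigr).$$

Since $z_n\to\tilde x$, Lemma 2.1 gives $\bar\gamma\ell\le\gamma\alpha\ell+\tau\varepsilon/2$, that is, $\ell\le\varepsilon/2$. Hence $\limsup\|x_n-v_{n-1}\|\le\varepsilon$, which contradicts the rule for changing $v_n$.

So there are $m$ and $v$ with $v_n=v$ for all $n\ge m$. The constant mapping with value $f(v)$ has a potential and satisfies (1) with the same $\alpha$. The sequence $\{x_{m+n}\}$ is therefore covered by Theorem 3.2, with $c+m$ in place of $c$, starting times $\max\{n_j-m,0\}$, and initial memory $s_m^j$. This gives (18), the majorant and the rate.

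It also gives (19) with $s=\lim s_n+\gamma(f(v)-f(x^*))$. Since $\|x^*-v\|\le2\varepsilon$,

$$\|s\|\le\tau\varepsilon/2+2\gamma\alpha\varepsilon\le2\bar\gamma\varepsilon.$$

Finally, adding (3) at $z=x^*$ and (19) at $z=\tilde x$ gives $\tau\|x^*-\tilde x\|\le\|s\|$. □

The choice $A=I$, $\gamma=1$, $f\equiv x_0$, $\alpha=0$ and $c=5$ in Theorem 3.2 gives a pointwise convergent form of Halpern's method.

**Corollary 3.4.** *Let $T$ be a nonexpansive mapping of $L^2(\mu)$ with a fixed point. Let $s_n$ be given by (10) and (17) with $\tau=1$. Then*

$$x_{n+1}=\frac{n+1}{n+5}\,Tx_n+\frac4{n+5}\,(x_0+s_n)$$

*converges almost everywhere and in norm to a fixed point within $\varepsilon/2$ of $P_{\operatorname{Fix}(T)}x_0$. The estimates (20) hold with an absolute constant and $R=2\operatorname{dist}(x_0,\operatorname{Fix}(T))+\varepsilon$.*

**Remark 3.5.** On a probability space, when $f$ has a potential, a uniformly small memory term suffices. Take $Z_j=\{s:|s|\le\varepsilon/j\}$, so that $|s_n|\le\tau\varepsilon/2$ and $\sigma_{Z_j}(e)=(\varepsilon/j)\int|e|\,d\mu$. By Proposition 3.1(iii), each sequence $\xi_n^j$ converges almost everywhere. Since $|x_n-\xi_n^j|\le\varepsilon/j$, so does $x_n$. Then $s_n$ converges in norm by bounded convergence, and (22) shows that $x_n$ converges in norm to the solution of (19), now with $|s|\le\tau\varepsilon/2$. We do not assert an $L^2$ majorant for this variant.

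We turn to the question whether the limit can be $\tilde x$ itself. From now on $H=L^2(0,1)$, and we write $\tilde x(T)$ for the solution of (3).

A *deterministic method* consists of mappings $Q_n,X_n:H^n\to H$, $n\ge0$. When run on $T$, it produces queries and outputs

$$q_n=Q_n(Tq_0,\dots,Tq_{n-1}),\qquad x_n=X_n(Tq_0,\dots,Tq_{n-1}).$$

The mappings may depend on $A,f,\gamma$ in any way, and need not be continuous or measurable. Because outputs may be repeated, this covers methods that make finitely many evaluations per step. It also covers rules that select a subsequence using the evaluations made so far.

Let $\mathcal G$ be the class of convex $1$-Lipschitz functions $\varphi:H\to[0,\infty)$ that have a zero. For $\varphi\in\mathcal G$, let $T_\varphi q$ be the minimizer of $\varphi+\frac12\|\cdot-q\|^2$. This proximal mapping is firmly nonexpansive, and its fixed points are the zeros of $\varphi$.

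A *position* is a pair $(\varphi,n)$ such that:

* $\varphi\in\mathcal G$ is the maximum of $0$ and finitely many affine $1$-Lipschitz functions;
* in the run on $T_\varphi$, we have $\varphi(T_\varphi q_i)>0$ for all $i<n$.

For example, $(0,0)$ is a position. A function $\varphi'\in\mathcal G$ *extends* $(\varphi,n)$ if $\varphi'\ge\varphi$, with equality at the points $T_\varphi q_i$, $i<n$. These points then remain the minimizers, so the runs on $T_\varphi$ and $T_{\varphi'}$ have the same $q_0,\dots,q_n$ and $x_0,\dots,x_n$.

Consider a sequence of positions with nondecreasing indices, each extending the previous one. If their functions have a common zero, then their supremum belongs to $\mathcal G$ and extends them all.

The next proposition forces an accurate method to follow a given $F$-chain. Let $\rho(x,y)$ be either $\|x-y\|$ or $\|\min\{1,|x-y|\}\|$. The second metric describes convergence in measure.

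**Proposition 3.6.** *Let $U$ be an open ball and $\varepsilon\ge0$. Suppose that a deterministic method satisfies $\limsup_n\rho(x_n,\tilde x(T_\varphi))\le\varepsilon$ whenever $\varphi\in\mathcal G$ has a zero in $U$. Let $(\varphi,n)$ be a position with $\varphi=0$ on $U$, let $y_0,\dots,y_N$ be an $F$-chain in $U$ with $N\ge1$, and let $\delta>0$.*

*Then there is a position $(\varphi',n')$ such that $\varphi'$ extends $(\varphi,n)$ and vanishes on an open ball contained in $U$. In the run on $T_{\varphi'}$, there are indices $n<m_0<\dots<m_{N-1}\le n'$ with*

$$\rho(x_{m_k},y_k)\le\varepsilon+\delta,\qquad k<N.$$

**Proof.** Fix a small $\zeta>0$, depending only on the chain, $U$, $F$ and $\delta$. We use two operations on a current position $(\chi,i)$.

To *impose* a half-space $\{\ell\le0\}$ that meets the zero set of $\chi$, replace $\chi$ by $\max\{\chi,\kappa\ell\}$. For small $\kappa>0$, the function $\kappa\ell$ is $1$-Lipschitz and is smaller than $\chi$ at the first $i$ answers. We obtain a position with the same index that extends $(\chi,i)$.

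To *advance*, choose a unit vector $u_i$ orthogonal to $q_i$, to the gradients of all affine pieces of $\chi$, and to all $y_l$ and $Fy_l$. Put $\eta_i=\zeta2^{-i-1}$, and impose the half-space given by $\ell(x)=\eta_i-\langle x,u_i\rangle$, using $\kappa<\eta_i$. This half-space meets the zero set because $\chi$ is constant in the direction $u_i$.

Call the new function $\chi'$, and let $p=T_{\chi'}q_i$. Then $q_i-p\in\partial\chi'(p)$ is a convex combination of the gradients of the pieces of $\chi'$, including the zero piece. Hence $\langle p,u_i\rangle\le\kappa<\eta_i$, and so $\chi'(p)>0$. Thus $(\chi',i+1)$ is a position.

Let $w$ denote the sum of $\eta_iu_i$ over the advances made since $(\varphi,n)$. These vectors $u_i$ are orthonormal, and $\|w\|\le\zeta$.

We proceed in phases $k=0,\dots,N-1$. At the start of phase $k$, impose

$$H_k=\{x:\langle Fy_k,x-y_k\rangle\ge0\}.$$

This is allowed because, by the chain property and the orthogonality conditions, $y_k+w$ lies in $H_k$ and is a zero of the current function.

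Consider what happens if we now advance forever, and let $w_\infty$ be the resulting value of $w$. The point $y_k+w_\infty$ is a common zero of all the functions obtained, and it lies in $U$ when $\zeta$ is small. Their supremum $\chi_\infty$ belongs to $\mathcal G$, and its zeros lie in $H_k$. For $\hat x=\tilde x(T_{\chi_\infty})$, Lemma 2.2(ii) and (3) therefore give

$$\tau\|\hat x-y_k\|^2\le\langle F\hat x,\hat x-y_k\rangle\le\langle F\hat x,w_\infty\rangle\le\zeta\bigl(\|Fy_k\|+L\|\hat x-y_k\|\bigr).$$

So $\|\hat x-y_k\|\le\delta/2$ if $\zeta$ was chosen small enough. By hypothesis, the run on $T_{\chi_\infty}$ satisfies $\rho(x_m,y_k)\le\varepsilon+\delta$ for all large $m$.

Choose such an index $m_k$ beyond the start of the phase. End the phase at the position with index $m_k$, discarding the later advances. Every extension of this position has the same output $x_{m_k}$.

After the last phase, finitely many half-spaces have been imposed. The point $y_N+2w$ lies in the interior of each, and it lies in $U$ when $\zeta$ is small. Since $\varphi=0$ on $U$, the final function vanishes near this point. □

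**Theorem 3.7.** *Let $H=L^2(0,1)$.*

(i) *Let $A,f,\gamma$ satisfy (1). Suppose that a deterministic method converges in measure to $\tilde x(T)$ for every firmly nonexpansive $T$ with a fixed point. Then, for some such $T$,*

$$\limsup_{n\to\infty}x_n=+\infty\quad\text{almost everywhere}.$$

*Consequently, no deterministic method converges almost everywhere to $\tilde x(T)$ for all such $T$.*

(ii) *Let $A=I$, $f=0$ and $0<\varepsilon\le1$. Suppose that a deterministic method satisfies $\limsup_n\|x_n-\tilde x(T)\|\le\varepsilon$ for every firmly nonexpansive $T$ with a fixed point in the unit ball. Then, for some such $T$,*

$$\Bigl\|\sup_n|x_n|\Bigr\|\ge\frac1{4\pi}\log\frac1\varepsilon-4.$$

**Proof.** (i) Start with the position $(0,0)$ and any open ball $U_0$. At stage $i\ge1$, we have a position whose function vanishes on an open ball $U_{i-1}$. By Lemma 2.5(i), this ball contains an $F$-chain with $\max_{k<N}y_k\ge i+1$ outside a set of measure at most $2^{-i}$.

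Apply Proposition 3.6 with the metric of convergence in measure, $\varepsilon=0$, and $N\delta^2\le2^{-i}$. We obtain a new position whose function vanishes on an open ball $U_i\subset U_{i-1}$. Each set $\{|x_{m_k}-y_k|\ge1\}$ has measure at most $\delta^2$. Hence, for every extension of the new position,

$$\max_{k<N}x_{m_k}\ge i$$

outside a set of measure at most $2^{1-i}$.

The nested closed balls $\overline{U_i}$ have a common point, which is a zero of all the functions constructed. Their supremum $\varphi$ thus belongs to $\mathcal G$ and extends every position. The Borel–Cantelli lemma shows that the run on $T_\varphi$ has $\limsup x_n=+\infty$ almost everywhere. The last assertion follows because almost everywhere convergence on $(0,1)$ implies convergence in measure.

(ii) Take the chain of Lemma 2.5(ii) with $N=\lceil\varepsilon^{-2}\rceil$. Apply Proposition 3.6 to the position $(0,0)$ and the open unit ball, with the norm metric and $\delta=\varepsilon$. The resulting mapping has a fixed point in the unit ball, and

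$$\Bigl\|\max_{k<N}|x_{m_k}-y_k|\Bigr\|\le2\varepsilon\sqrt N\le3.$$

Therefore $\|\sup_n|x_n|\|\ge\frac1{8\pi}\log N-4$, as required. □

For the mappings in (ii), Corollary 3.4 with $x_0=0$ has $R\le3$, so it gives $\|\sup_n|x_n|\|\le C(1+\log(1/\varepsilon))$. The two bounds have the same order as $\varepsilon\to0$.

Finally, (2) is itself a deterministic method. Part (i) shows that no choice of $A$, $f$ and $\gamma$ in it can replace the memory term.

**Corollary 3.8.** *On $L^2(0,1)$, let $A,f,\gamma$ satisfy (1), let $z_0$ be arbitrary, and let $\{\alpha_n\}$ satisfy the conditions of Lemma 2.2(iii). Then there is a firmly nonexpansive $T$ with a fixed point for which the sequence (2) converges in norm, while $\limsup_nz_n=+\infty$ almost everywhere.*
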